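# Safeguarded EM Learns Gaussian Location Mixtures on a Fixed Interval in Polynomially Many Steps; Approximation, Estimation and Iteration Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Error bounds for finite mixtures usually concern the global maximizer of the likelihood, whereas the estimator computed in practice is an iterate of the EM algorithm. We prove such bounds for the iterate. The target is a univariate Gaussian location mixture of known variance, with an arbitrary mixing distribution on a fixed interval. Given $N$ observations, we fit $n\le N$ weights and means by EM, with one safeguard that keeps the means in a slightly larger interval. From every start with positive weights and distinct means, the expected Kullback–Leibler error falls to at most a constant times the best $n$-component approximation error plus $\min\{n,\log N/\log\log N\}/N$. The number of steps is polynomial in $N$, with an absolute exponent, and logarithmic in the smallest initial weight and gap. No separation is assumed, and for $n\ge\log N$ the rate is minimax. The constant is exponential in the squared length of the interval, and we show that this is unavoidable.

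## 1 Introduction

A mixture with $n$ components, fitted to $N$ observations, incurs an approximation error and an estimation error. Zeevi and Meir [24] bounded their sum by $\varepsilon+O(1/n)+O(nd/N)$ in dimension $d$, for large $N$ and under regularity assumptions. Their theorem concerns the global maximizer of the likelihood. To compute it they recommend the EM algorithm [5], on the grounds that it converges from any initial condition. Classical theory, however, guarantees only convergence to stationary points [18], and does not say how long this takes. The later bounds of Li and Barron [12] and Rakhlin *et al.* [16] also require global optimization, over all the components or over one at a time.

We ask whether a bound of this form holds for what EM actually returns after a polynomial number of steps.

Quantitative guarantees for EM are known near the true parameter [2], and globally for symmetric mixtures of two Gaussians [4, 20, 21]. Gradient EM with surplus components converges globally when the target is a single Gaussian [23] or a well separated mixture [26]. In high dimension some separation is needed [25]. Wang *et al.* [17] prove convergence of a related particle method on a fixed data set. With three components and fixed weights, EM can be trapped [10], while Xu, Hsu and Maleki [22] showed that estimating the weights can remove traps.

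The closest work is [7]. It treats a finite univariate mixture, fitted with free weights and at least the true number of components. It shows that a suboptimal stationary point of the population likelihood has coincident means, at which the gradient function has positive curvature, and it establishes global convergence of EM. Sign patterns of this kind come from the theory of Chebyshev systems [11], which Lindsay [13] applied to mixture likelihoods.

In the present paper the target is a univariate Gaussian location mixture whose mixing distribution is arbitrary on a bounded interval. Every finite model may therefore be misspecified, as in [24]. We run EM with a safeguard that keeps the means in $[-R,R]$, and prove that its iterates $g_t$ satisfy

$$
\mathrm E\,D(f\|g_t)\le e^{CR^2}\left(\inf_{g\in\mathcal G_n}d_{\rm H}^2(f,g)+\frac{\min\{n,\ \log N/\log\log N\}}{N}\right),\qquad t\ge(1+B)N^C .
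$$

Here $C$ is an absolute constant, $n\le N$ is arbitrary, and $B$ is logarithmic in the smallest initial weight and the smallest initial gap between means. Other efficient methods exist for this model, for instance the moment method of [19]. To our knowledge, however, no earlier bound for EM with moving means holds from arbitrary distinct means, without separation, and with an exponent independent of the number of components.

The likelihood alone cannot measure the progress of EM, because it stalls near saddle points. We introduce a second function, which measures how well the components are spread, and show that it increases whenever the likelihood stalls at an inaccurate fit. This requires a form of total positivity whose constants do not depend on the number of components. We obtain it from an integral over Hermitian matrices.

Section 2 states the problem and Section 3 collects the tools. Section 4 contains the main results. Section 5 examines the limits of the algorithm, and Section 6 lists open questions. The remaining proofs are in the appendices.

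## 2 Definitions, Notation and Statement of the Problem

Let $\phi$ be the standard normal density and $\phi_\mu=\phi(\cdot-\mu)$. Any other known scale can be removed by rescaling. Fix $R\ge2$, put $I=[-R,R]$, and let

$$
\mathcal M=\Big\{\int\phi_\nu\,d\pi(\nu)\ \Big|\ \pi\text{ a probability measure on }I\Big\}.
$$

The *target class* $\mathcal F\subset\mathcal M$ consists of the densities $f$ whose mixing distribution $\pi^*$ is supported in $[-R+1,R-1]$. The *approximation class* $\mathcal G_n\subset\mathcal M$ consists of those whose mixing distribution has at most $n$ atoms. We write

$$
D(f\|g)=\int f\log\frac fg,\qquad d_{\rm H}^2(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad \langle v,w\rangle_g=\int\frac{vw}{g},
$$

and $\|v\|_g^2=\langle v,v\rangle_g$. The approximation error is $A_n=\inf_{g\in\mathcal G_n}d_{\rm H}(f,g)$.

A parameter $\theta\in\Theta_n$ consists of weights $\alpha_j>0$ with sum one and means $-R\le\mu_1<\dots<\mu_n\le R$. Its density is $g=\sum_j\alpha_j\phi_{\mu_j}$. Its degeneracy is measured by

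$$
B(\theta)=\max\Big\{\max_j\log\frac1{\alpha_j},\ \max_{j<n}\log\frac{2R}{\mu_{j+1}-\mu_j}\Big\}.
$$

Equal weights and means spaced equally across $I$ give $B=\log n$.

The algorithm is driven by a law $Q$, which is either the law $P$ with density $f$ or the empirical law $P_N$ of $N$ independent observations from $f$. Define the normalized log-likelihood, the gradient function and the mean map by

$$
\mathcal L(\theta)=\int\log\frac g\phi\,dQ,\qquad \Gamma(\mu)=\int\frac{\phi_\mu}{g}\,dQ,\qquad T(\mu)=\mu+\frac{\Gamma'(\mu)}{\Gamma(\mu)} .
$$

The usual EM step replaces $\alpha_j$ by $\alpha_j\Gamma(\mu_j)$ and $\mu_j$ by $T(\mu_j)$. Like [24], we restrict the parameters to a bounded set. We enforce this by not allowing a mean to cover more than half of its distance to an end of $I$ in one step:

$$
\alpha_j^+=\alpha_j\Gamma(\mu_j),\qquad \mu_j^+=\bar T(\mu_j),\qquad \bar T(\mu)=\operatorname{median}\Big\{\frac{\mu-R}2,\ T(\mu),\ \frac{\mu+R}2\Big\}. \tag{1}
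$$

Let $\theta_t$ be the iterates of (1) and $g_t$ their densities. Our problem is to bound $D(f\|g_t)$ in terms of $n$, $N$ and $t$.

Throughout, $C$ and $c$ denote positive absolute constants, and $M$ denotes a quantity of the form $e^{CR^2}$. They may change from line to line. Subscripted constants are fixed.

## 3 Preliminaries

For $g\in\mathcal M$ let $\Lambda_g=\log(g/\phi)$. Since $g/\phi=\int e^{\nu x-\nu^2/2}d\pi(\nu)$,

$$
|\Lambda_g'(x)|\le R,\qquad |\Lambda_g(x)|\le R|x|+R^2/2 . \tag{2}
$$

The first lemma compares the distances on $\mathcal M$. Comparisons of this kind are due to Jia, Polyanskiy and Wu [9]. We include a short proof.

**Lemma 3.1** *For $f,g\in\mathcal M$, $\ d_{\rm H}^2(f,g)\le D(f\|g)\le\|f-g\|_g^2\le M\,d_{\rm H}^2(f,g)$.*

**Proof:** The first two inequalities are standard. Where $f\le2g$, we have $(f-g)^2/g\le6(\sqrt f-\sqrt g)^2$. Where $f>2g$, we have $(f-g)^2/g\le f^2/g$ and $f\le12(\sqrt f-\sqrt g)^2$. It thus suffices to prove $\int_Jf^2/g\le M\int_Jf$ for each component $J$ of $\{f>2g\}$.

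If $J\supset[-1,1]$, then (2) gives $\int f^2/g\le M$ and $\int_Jf\ge1/M$. Otherwise, after a reflection, $J$ has a left endpoint $a\ge-1$. By (2), $f/g\le2e^{2Ry}$ at the point $a+y$, and the logarithmic derivative of $f(a+y)$ is at most $2R-y$. Under $f$ conditioned on $J$, the variable $y$ is therefore stochastically smaller than an $N(2R,1)$ variable conditioned to be positive. Hence the mean of $e^{2Ry}$ is at most $M$. $\square$

Fix $g\in\mathcal M$, and omit the subscript $g$ from norms and inner products. For a multiset $S=\{z_1,\dots,z_m\}\subset I$, let $\phi[z_1,\dots,z_j]$ denote divided differences of $\nu\mapsto\phi_\nu$. Let $E_S$ be their span over $1\le j\le m$, and $\Pi_S$ the orthogonal projection onto it. Thus a double node $z$ contributes $\phi_z$ and $\partial_z\phi_z$ to $E_S$. Newton's interpolation formula gives

$$
e_S(\mu):=\phi_\mu-\Pi_S\phi_\mu=\omega_S(\mu)\,\psi_S(\mu),
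$$

where

$$
\omega_S(\mu)=\prod_{z\in S}(\mu-z),\qquad \psi_S(\mu)=(1-\Pi_S)\,\phi[z_1,\dots,z_m,\mu]\in E_{S\cup\{\mu\}} .
$$

For complex $\nu$, (2) and a Gaussian integral give $\|\phi_\nu\|^2\le2e^{(|\nu|+R)^2}$. By Cauchy's estimate, a divided difference of order $j$ with nodes in $I$ has norm at most $2e^{4R^2+s^2}s^{-j}$, for every $s>0$. Consequently

$$
\|e_S(\mu)\|\le2e^{4R^2+s^2}\prod_{z\in S}\frac{|\mu-z|}{s}\qquad(\mu\in I,\ s>0). \tag{3}
$$

The next lemma is the quantitative form of total positivity. Its constant does not depend on $S$.

**Lemma 3.2** *Let $H=e^{4R^2}$. For every $S$ and all $\mu,\nu\in I$,*

$$
\langle\psi_S(\mu),\psi_S(\nu)\rangle\ge H^{-1}\|\psi_S(\mu)\|\,\|\psi_S(\nu)\|,\qquad 0<\|\psi_S(\mu)\|\le H\|\psi_S(\nu)\| .
$$

**Proof:** For $a,b\in I^m$ put $Z_m(a,b)=\det[\langle\phi_{a_i},\phi_{b_j}\rangle]/(\Delta(a)\Delta(b))$, where $\Delta$ is the Vandermonde determinant. Extend $Z_m$ to repeated nodes by continuity. The Schur complement formula gives

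$$
k(\mu,\nu):=\langle\psi_S(\mu),\psi_S(\nu)\rangle=\frac{Z_{m+1}((S,\mu),(S,\nu))}{Z_m(S,S)} .
$$

Let $V(x)=x^2/2+\Lambda_g(x)$. Below, $\propto$ omits positive factors depending only on $m$. By Andréief's identity,

$$
\det[\langle\phi_{a_i},\phi_{b_j}\rangle]\propto e^{-(|a|^2+|b|^2)/2}\int_{\mathbb R^m}\det[e^{a_ix_l}]\,\det[e^{b_jx_l}]\,e^{-\sum_lV(x_l)}\,dx .
$$

The Harish-Chandra–Itzykson–Zuber formula [8] states that, for Haar measure on the unitary group,

$$
\int e^{\operatorname{Tr}(\operatorname{diag}(a)\,U\operatorname{diag}(x)\,U^*)}\,dU\propto\frac{\det[e^{a_ix_l}]}{\Delta(a)\Delta(x)} .
$$

Weyl's formula [1] states that Lebesgue measure on Hermitian matrices $X=U\operatorname{diag}(x)U^*$ is proportional to $\Delta(x)^2\,dx\,dU$. Together they give

$$
Z_m(a,b)\propto e^{-(|a|^2+|b|^2)/2}\iint\exp\Big(\operatorname{Tr}X\big(\operatorname{diag}(a)+U\operatorname{diag}(b)U^*\big)-\operatorname{Tr}V(X)\Big)\,dX\,dU .
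$$

In particular $Z_m>0$. Normalize the integrand to a probability density. Integration by parts in the entry $X_{ii}$ yields

$$
\partial_{a_i}\log Z_m=\mathrm E X_{ii}-a_i=\mathrm E\big[(U\operatorname{diag}(b)U^*)_{ii}-\Lambda_g'(X)_{ii}\big].
$$

Both matrices on the right have operator norm at most $R$. Hence $k>0$ and $|\partial_\mu\log k|\le2R$ on $I^2$. Since $k$ is symmetric, changing either argument changes it by a factor of at most $H$. Both claims follow. $\square$

We also need pointwise control of the functions in $E_S$. Say that $v$ has *size $a$ at radius* $\varrho\ge R$ if $v(x)=\lambda(\nu\mapsto\phi_\nu(x))$, where $\lambda$ is a linear functional on entire functions, real on real polynomials, such that $|\lambda(F)|\le a\max_{|\nu|\le\varrho}|F(\nu)|$. Let $O_k$ be the multiset of $k$ zeros.

**Lemma 3.3**

*(a) If $|S|\le m$, every $v\in E_S$ has size $2\|v\|_g$ at radius $\varrho_m=5R+3\sqrt m$. Its functional is a combination of divided differences on $S$.*

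*(b) Let $h$ be a product of at most four ratios $v_i/g_i$, where $g_i\in\mathcal M$ and $v_i$ has size $a_i$ at radius $\varrho$. For an absolute constant $C_*$ and every $g_0\in\mathcal M$,*

$$
\max\Big\{\int|h|\,g_0,\ \Big(\int h'(x)^2e^{-x^2/8}dx\Big)^{1/2}\Big\}\le e^{C_*\varrho^2}\prod_ia_i .
$$

*(c) If $v$ has size $a$ at radius $\varrho$, and $\varrho'\ge2\varrho$, then $v$ is the sum of an element of $E_{O_k}$ and a function of size $2a(\varrho/\varrho')^k$ at radius $\varrho'$.*

**Proof:** (a) Write $v=\sum_jc_j\phi[z_1,\dots,z_{j+1}]$ and $\lambda(F)=\sum_jc_jF[z_1,\dots,z_{j+1}]$. Then $c_j=\lambda(p_j)$, where $p_j(\nu)=\prod_{l\le j}(\nu-z_l)$. Let $Y,Y'$ be independent standard normal variables. The polynomial $\tilde p_j(x)=\mathrm E\,p_j(x+iY)$ satisfies $\int\tilde p_j\phi_\nu=p_j(\nu)$, so $c_j=\int v\tilde p_j$. Therefore

$$
|c_j|\le\|v\|_g\big(\mathrm E(2R+|Y'+iY|)^{2j}\big)^{1/2}\le\|v\|_g\,(2R+\sqrt{2j})^j .
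$$

Cauchy's estimate gives $|F[z_1,\dots,z_{j+1}]|\le(4R+3\sqrt m)^{-j}\max_{|\nu|\le\varrho_m}|F|$. Summing over $j$ proves (a).

(b) By (2), $|v_i/g_i|+|(v_i/g_i)'|\le a_i(1+2\varrho)e^{2\varrho|x|+\varrho^2}$. Multiply these bounds and integrate.

(c) Split $F$ into its Taylor polynomial of degree less than $k$ and a remainder. On $|\nu|\le\varrho$ the remainder is at most $2(\varrho/\varrho')^k\max_{|\nu|\le\varrho'}|F|$. $\square$

Finally we record the elementary properties of one step. Call $Q$ *regular* if

$$
\int e^{3R|x|}dQ\le e^{10R^2},\qquad Q([1,2])\ge e^{-10R^2},\qquad Q([-2,-1])\ge e^{-10R^2}.
$$

The law $P$ is regular, since $\int e^{3R|x|}f\le e^{8R^2}$ and $f\ge e^{-3R^2}$ on $[-2,2]$. From now on write $u=\Gamma-1$.

**Lemma 3.4** *There is $M_0=e^{CR^2}\ge2$ such that, for every regular $Q$ and every $\theta\in\Theta_n$:*

*(a) $M_0^{-1}\le\Gamma\le M_0$ and $|u^{(j)}|\le M_0$ on $I$, for $j\le3$;*

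*(b) $\bar T(\mu')-\bar T(\mu)\ge(\mu'-\mu)/M_0$ for $\mu<\mu'$ in $I$, so $\theta^+\in\Theta_n$;*

*(c) $|\mathcal L|\le4R^2$, and*

$$
\mathcal L(\theta^+)-\mathcal L(\theta)\ge M_0^{-1}\sum_j\alpha_j\big[u(\mu_j)^2+(\mu_j^+-\mu_j)^2\big].
$$

**Proof:** Part (a) and the bound on $\mathcal L$ follow from (2) and Jensen's inequality.

For (b), $T(\mu)$ and $T'(\mu)$ are the mean and variance of the law $\phi_\mu\,dQ/(g\,\Gamma(\mu))$. This law gives mass at least $1/M$ to each of $[1,2]$ and $[-2,-1]$, so $T'\ge1/M$. A common lower bound on the slopes of three functions also holds for their median.

For (c), Jensen's inequality with weights $\alpha_j\phi_{\mu_j}/g$ bounds the increase of $\mathcal L$ from below by

$$
\sum_j\alpha_j^+\log\frac{\alpha_j^+}{\alpha_j}+\frac12\sum_j\alpha_j^+\big[(T(\mu_j)-\mu_j)^2-(T(\mu_j)-\mu_j^+)^2\big].
$$

The first sum is at least $\sum_j\alpha_j(\sqrt{\Gamma(\mu_j)}-1)^2$. Each bracket is at least $(\mu_j^+-\mu_j)^2$, because $\mu_j^+$ lies between $\mu_j$ and $T(\mu_j)$. Now use (a) and enlarge $M_0$. $\square$

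## 4 Main Results

We first give a deterministic analysis, which covers $Q=P$ and $Q=P_N$ together. Fix $f\in\mathcal F$, a regular $Q$ and $0<\varepsilon<1$. Write $\xi(h)=\int h\,dQ-\int h\,dP$. Let $C_1\ge20$ be an absolute constant, to be fixed in Step 5 below, and set

$$
L^2=16\big(R^2+\log(n/\varepsilon)\big),\qquad K=C_1+2,\qquad m=1+2\min\Big\{n,\ 1+\frac{KL^2}{\log(L/2R)}\Big\}.
$$

Note that $e^{CL^2}$ is a fixed power of $ne^{R^2}/\varepsilon$.

**Definition 1** *Let $\theta\in\Theta_n$ have density $g$, and put $\chi=\|f-g\|_g$ and $\beta=e^{-C_1R^2}\chi$. We call $\theta$ improvable if $\chi\ge\varepsilon$, $A_n<\beta$, and*

$$
|\xi(v/g)|\le\beta\|v\|_g\qquad\text{for all }v\in E_S\text{ with }|S|\le m. \tag{4}
$$

At an improvable point, the error is well above both the approximation error and the sampling noise. We now describe $u$ when the likelihood stalls at such a point.

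**Lemma 4.1 (Shape of the gradient function)** *There is an absolute constant $C_2$ such that the following holds with $\gamma=e^{-C_2L^2}$. Suppose that $\theta$ is improvable and $\mathcal L(\theta^+)-\mathcal L(\theta)\le\eta^2$, where $0<\eta\le\gamma^2$. Then there are points $z_1,\dots,z_r\in[-R+1,R-1]$, with $1\le r<n$ and mutual distances at least $\gamma$, and a smooth function $u_0$ vanishing at these points, such that on $I$*

$$
u_0(\mu)\ge\gamma\min_i(\mu-z_i)^2,\qquad |u^{(j)}-u_0^{(j)}|\le\eta/\gamma\quad(j\le2).
$$

**Proof:** The constant $C_2$ is chosen last. Each smallness requirement below has the form $\gamma\le e^{-CL^2}$, with $C$ independent of $C_2$.

*Step 1: selection of components.* Put $\delta=e^{-KL^2}$. Choose $J\subset\{1,\dots,n\}$ to maximize

$$
\delta^{-|J|}\prod_{j\in J}\alpha_j\prod_{i<j,\ i,j\in J}\frac{|\mu_i-\mu_j|}{L},
$$

as in the construction of weighted Fekete points. The set $J$ is nonempty, because $\delta<1/n$. Removing or adding one index shows that

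$$
\alpha_j\prod_{i\in J\setminus\{j\}}\frac{|\mu_j-\mu_i|}{L}\quad\text{is }\ge\delta\text{ for }j\in J,\text{ and }\le\delta\text{ for }j\notin J. \tag{5}
$$

Let $z_1<\dots<z_r$ be the selected means. Every factor of the product in (5) is at most $2R/L\le1/2$. Hence the selected weights and the distances between selected means are at least $\delta$. Also $2r+1\le m$ and $r\le2KL^2$.

Form a multiset $S$ as follows. Take $z_r$ once if $z_r>R-1$, take $z_1$ once if $z_1<-R+1$, and take every other node twice. The double nodes are at distance at least $\delta$ from $\pm R$. Choose $\iota=\pm1$ so that $\Omega=\iota\,\omega_S$ is nonnegative on $[-R+1,R-1]$. By (5) and (3) with $s=L$,

$$
\sum_j\alpha_j\|e_S(\mu_j)\|\le2e^{4R^2+L^2}n\delta\le\beta . \tag{6}
$$

*Step 2: approximate stationarity.* Define

$$
\ell(v)=\int\frac vg\,dQ-\int v=\langle v,f-g\rangle+\xi(v/g),
$$

so that $u(\mu)=\ell(\phi_\mu)$. By Lemma 3.4(c), both $|u(z_i)|$ and $|\bar T(z_i)-z_i|$ are at most $\eta'=\eta\sqrt{M_0/\delta}$. We may assume $\eta'<\delta/2$.

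The safeguard is then inactive at double nodes, so $|u'(z_i)|\le M_0\eta'$ there. At a simple node it does not restrict an inward move of this size. Thus

$$
u'(z_r)\ge-M_0\eta'\ \text{ if }z_r>R-1,\qquad u'(z_1)\le M_0\eta'\ \text{ if }z_1<-R+1. \tag{7}
$$

Let $\omega_i$ be $\omega_S$ with all factors $\nu-z_i$ removed. The Hermite interpolant of $u$ on $S$ is

$$
p(\nu)=\sum_i\frac{\omega_i(\nu)}{\omega_i(z_i)}\Big[u(z_i)+\mathbf 1_{\{z_i\text{ double}\}}(\nu-z_i)\Big(u'(z_i)-u(z_i)\frac{\omega_i'(z_i)}{\omega_i(z_i)}\Big)\Big].
$$

We have $|\omega_i'(z_i)/\omega_i(z_i)|\le2r/\delta$ and $\varrho_{2r}\le8\sqrt KL$. On $|\nu|\le\varrho_{2r}$, (5) therefore gives $|\omega_i(\nu)/\omega_i(z_i)|\le\delta^{-2}(16\sqrt K)^{2r}$. Hence $|p|\le\eta e^{CL^2}$ on this disc.

If $v\in E_S$ has functional $\lambda$, then $\ell(v)=\lambda(u)=\lambda(p)$. By Lemma 3.3(a),

$$
|\ell(v)|\le\zeta\|v\|\quad(v\in E_S),\qquad\text{where }\zeta=\eta e^{CL^2}. \tag{8}
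$$

We may assume $M_0\eta'\le\zeta\le\delta\le\beta$.

*Step 3: the sign of $u$.* By (8) and (4), $\|\Pi_S(f-g)\|\le2\beta$. Moreover,

$$
(1-\Pi_S)(f-g)=\int e_S\,d\pi^*-\sum_j\alpha_je_S(\mu_j).
$$

With (6), this gives

$$
\int\|e_S\|\,d\pi^*\ge\chi-3\beta\ge\chi/2 . \tag{9}
$$

For $\mu\in I$ let $\hat\psi_\mu=\iota\,\psi_S(\mu)/\|\psi_S(\mu)\|$, a unit vector orthogonal to $E_S$. Since $\Omega\ge0$ on the support of $\pi^*$, Lemma 3.2 gives

$$
\langle\hat\psi_\mu,f\rangle\ge H^{-1}\int\|e_S\|\,d\pi^*\ge\frac{\chi}{2H}. \tag{10}
$$

By (6) and (4), it follows that $\ell(\hat\psi_\mu)\ge\chi/(2H)-2\beta\ge\chi/(4H)$. Also $|\omega_S|\le L^{|S|}$ on $I$, so (9) and Lemma 3.2 give $\|\psi_S(\mu)\|\ge L^{-|S|}\chi/(2H)$.

Define $u_0(\mu)=\ell(e_S(\mu))$. We have shown that

$$
u_0=\Omega\rho,\qquad\text{where}\quad\rho(\mu)=\|\psi_S(\mu)\|\,\ell(\hat\psi_\mu)\ge L^{-|S|}\frac{\chi^2}{8H^2}\ge L^{-|S|}e^{-L^2}. \tag{11}
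$$

The difference $u(\mu)-u_0(\mu)$ equals $\ell(\Pi_S\phi_\mu)$. By (8), it and its first two derivatives are bounded by $M\zeta\le\eta/\gamma$.

*Step 4: there are no simple nodes.* If $z_r>R-1$, then $\Omega'(z_r)<0$. By (5) and (11),

$$
u'(z_r)\le-\delta^2e^{-L^2}/L+M\zeta .
$$

For large $C_2$ this contradicts (7). The case $z_1<-R+1$ is symmetric. Hence all nodes are double and lie in $[-R+1,R-1]$.

If $z_i$ is the node nearest to $\mu$, then $|\mu-z_l|\ge|z_i-z_l|/2$ for $l\ne i$. By (5) and (11),

$$
u_0(\mu)\ge4^{-r}\delta^2e^{-L^2}L^{-2}(\mu-z_i)^2\ge\gamma(\mu-z_i)^2 .
$$

*Step 5: $r<n$.* Suppose that $r=n$. The constants in this step do not depend on $C_1$.

Let $v$ be a unit vector in a space $E_{S''}$ with $|S''|\le2n+1$. By Lemma 3.3(a,b), $\int v^4/g^3\le Me^{C'n}$ for an absolute $C'$. By (9) and (3) with $s=2Re^{C'}$, we have $\chi\le Me^{-2C'n}$. Hence

$$
\int f\,(v/g)^2\le1+\chi\Big(\int v^4/g^3\Big)^{1/2}\le M .
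$$

Take any $\tilde g\in\mathcal G_n$, with mixing distribution $\tilde\pi$, and put $d=d_{\rm H}(f,\tilde g)$. The Cauchy–Schwarz inequality and Lemma 3.1 give

$$
|\langle v,f-\tilde g\rangle|\le M\|f-\tilde g\|_f\le Md . \tag{12}
$$

The nodes cut the line into $n+1$ open intervals, and one of them contains no atom of $\tilde\pi$. Obtain $S'$ from $S$ by removing one copy of each finite endpoint of this interval. Then $\omega_{S'}$ does not change sign on the atoms of $\tilde\pi$.

Let $z$ be a removed node and $q=\psi_{S'}(z)/\|\psi_{S'}(z)\|$. Then $q\in E_S$, and $q$ is orthogonal to $E_{S'}$, which contains $g$. Thus $|\langle q,f\rangle|\le2\beta$. We now use (10), (12), the inequality $\|e_S\|\le\|e_{S'}\|$, and Lemma 3.2:

$$
\frac\chi{2H}\le\langle\hat\psi_0,\tilde g\rangle+Md\le\int\|e_{S'}\|\,d\tilde\pi+Md\le H|\langle q,\tilde g\rangle|+Md\le2H\beta+Md .
$$

Since $\beta\le\chi/(8H^2)$ and $\tilde g$ is arbitrary, $\chi\le MA_n$. Fix $C_1$ so that $e^{C_1R^2}$ exceeds this $M$. Then $A_n\ge\beta$, contrary to Definition 1. $\square$

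Lemma 4.1 says that a stalled fit has more components than $u_0$ has zeros. A component away from the zeros gains weight, and two components near the same zero repel. The next proof combines these effects in one function.

**Lemma 4.2 (Number of iterations)** *For every $\theta_0\in\Theta_n$, there is $t_0\le(1+B(\theta_0))e^{CL^2}$ such that $\theta_{t_0}$ is not improvable.*

**Proof:** Put

$$
s=\frac{\gamma^2}{10^3nM_0},\qquad\kappa=\frac{\gamma s^2}{8nM_0},\qquad\zeta=\frac{\kappa\gamma}{64n},\qquad\eta=\gamma\zeta .
$$

All four numbers are at least $e^{-CL^2}$. Define

$$
\Psi(\theta)=\sum_j\log\alpha_j+\kappa\sum_{j<n}\log\frac{\mu_{j+1}-\mu_j}{2R}.
$$

Then $-2nB(\theta)\le\Psi(\theta)\le0$. By Lemma 3.4(a,b), no step lowers $\Psi$ by more than $2n\log M_0$.

Call a step *stalled* if it raises $\mathcal L$ by at most $\eta^2$. We claim that a stalled step from an improvable point raises $\Psi$ by at least $\kappa\gamma/32$. Lemma 4.1 applies with error $\eta/\gamma=\zeta$. In particular $\log\Gamma\ge-2\zeta$ on $I$.

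*Case 1: some mean is farther than $s$ from every $z_i$.* At this mean $\log\Gamma\ge\gamma s^2/4$. The gap terms of $\Psi$ lose at most $\kappa n\log M_0\le\gamma s^2/8$. The net increase is at least $\gamma s^2/8-2n\zeta\ge\kappa\gamma/32$.

*Case 2: every mean lies in an interval $[z_i-s,z_i+s]$.* We have $u_0(z_i)=u_0'(z_i)=0$ and $u_0''(z_i)\ge2\gamma$. By Lemma 3.4(a), on these intervals $|u|,|u'|\le2M_0s$ and $u''\ge\gamma$. Hence $1/2\le\Gamma\le2$ and $|T(\mu)-\mu|\le4M_0s$ there, and the safeguard is inactive. Furthermore,

$$
T'=1+u''/\Gamma-(u'/\Gamma)^2\ge1+\gamma/4 .
$$

The logarithm of each gap within one interval thus grows by at least $\gamma/8$. There is at least one such gap, because $r<n$. A gap between different intervals is at least $\gamma/2$ and shrinks by at most $8M_0s$, so its logarithm falls by at most $\gamma/(16n)$. The net increase of $\Psi$ is at least $\kappa\gamma/16-2n\zeta=\kappa\gamma/32$. This proves the claim.

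By Lemma 3.4(c), at most $8R^2/\eta^2$ steps of the whole trajectory are not stalled. As long as the iterates remain improvable, the number of stalled steps is therefore at most

$$
\frac{32}{\kappa\gamma}\Big(2nB(\theta_0)+\frac{8R^2}{\eta^2}\,2n\log M_0\Big).
$$

Adding the two counts proves the lemma. $\square$

We can now state the main theorems. The first concerns the algorithm without sampling error.

**Theorem 4.1 (Approximation and iteration bound)** *There is an absolute constant $C$ with the following property. Let $f\in\mathcal F$, $n\ge1$ and $0<\varepsilon<1$, and run (1) with $Q=P$ from any $\theta_0\in\Theta_n$. Then*

$$
D(f\|g_t)\le e^{CR^2}A_n^2+\varepsilon\qquad\text{for all }t\ge(1+B(\theta_0))\big(ne^{R^2}/\varepsilon\big)^C .
$$

**Theorem 4.2 (Expected total error)** *There is an absolute constant $C$ with the following property. Let $f\in\mathcal F$, $N\ge16$ and $1\le n\le N$. There is a function $W$ of the sample such that*

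$$
\mathrm E\,W\le e^{CR^2}\left(A_n^2+\frac{\min\{n,\ \log N/\log\log N\}}N\right),
$$

*and such that the iteration (1) with $Q=P_N$ satisfies $D(f\|g_t)\le W$ for every $\theta_0\in\Theta_n$ and every $t\ge(1+B(\theta_0))N^C$.*

**Proof:** Both theorems are proved in Appendix A.

**Remark 4.1** One variable $W$ serves all starting points, so the start may depend on the data.

**Remark 4.2** If $f$ has at most $n$ components, then $A_n=0$ and the risk is at most $e^{CR^2}n/N$. Neither the risk bound nor the iteration bound depends on the true weights or on the distances between the true means.

**Remark 4.3** Gauss quadrature gives a measure on $I$ with at most $n$ atoms that matches the first $2n-1$ moments of $\pi^*$. Expand $\phi_\nu$ at $\nu=0$ and use the estimate preceding (3) with $s^2=n$. This gives the standard bound

$$
A_n\le4e^{4R^2}(eR^2/n)^n; \tag{13}
$$

see [14] for sharp results. For $\log N\le n\le N$ we obtain $A_n^2\le M/N$, and so

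$$
\mathrm E\,W\le e^{CR^2}\,\frac{\log N}{N\log\log N}.
$$

For fixed $R$ this is the minimax rate in squared Hellinger distance. The lower bound is due to Polyanskiy and Wu [15], and a matching upper bound for another estimator to Chen and Wu [3].

As in [24], convolution extends the result to targets that are not mixtures.

**Corollary 4.1** *Let $x_1,\dots,x_N$ be independent draws from any density $f_0$ supported in $[-b,b]$, with $N\ge16$ and $n\le N$. Let $0<\tau\le b$ and $R=1+b/\tau$, and let $\bar f$ be the convolution of $f_0$ with the $N(0,\tau^2)$ density. Run (1) from a fixed $\theta_0\in\Theta_n$ on the points $x_i/\tau+Y_i$, where the $Y_i$ are independent standard normal variables. Put $\hat f_t=\tau^{-1}g_t(\cdot/\tau)$. For $t\ge(1+B(\theta_0))N^C$,*

$$
\mathrm E\,d_{\rm H}^2(f_0,\hat f_t)\le2\,d_{\rm H}^2(f_0,\bar f)+e^{CR^2}\Big[\Big(\frac{eR^2}n\Big)^{2n}+\frac nN\Big].
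$$

**Proof:** The perturbed points have a density in $\mathcal F$. Apply Theorem 4.2, (13) and the triangle inequality. $\square$

The first term tends to zero with $\tau$. For $d=1$ and Gaussian basis densities, this gives the three-term bound of [24] for a computed estimator. It needs neither a lower bound on the target nor uniqueness of the best approximation.

## 5 The Learning Algorithm

The safeguard in (1) is the fraction-to-the-boundary rule of interior point methods. It leaves the usual update unchanged unless a mean would move more than halfway to an end of $I$. We do not simply project onto $I$, because projection can send two means to the same endpoint, and equal means never separate. The function $\Psi$ and the selection (5) belong to the analysis only.

Linear dependence on $B(\theta_0)$ cannot be avoided, since each step multiplies a weight or a gap by at most $M$. Sublinear convergence of over-fitted EM is also well known [6]. The next result shows that the exponential dependence on $R^2$ is a property of the algorithm. The example is adapted from [10].

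**Proposition 5.1** *There is $c>0$ such that, for all large $R$, some $f\in\mathcal F\cap\mathcal G_3$ and some $\theta_0\in\Theta_3$ with $B(\theta_0)\le R^2$ have the following properties.*

*(a) With $Q=P$, we have $D(f\|g_t)\ge c$ for all $t\le e^{cR^2}$.*

*(b) With $Q=P_N$ and $16\le N\le e^{cR^2}$, with probability at least $1/2$ we have $D(f\|g_t)\ge c$ for all $t$.*

**Proof:** See Appendix B.

Thus a factor $e^{cR^2}$ is necessary both in the iteration bound of Theorem 4.1 and in the estimation term of Theorem 4.2.

## 6 Discussion

For univariate Gaussian location mixtures on a fixed interval, the balance between approximation and estimation does not require global maximization of the likelihood. Safeguarded EM reaches it, up to a constant factor, in polynomially many steps. We do not claim that the iterates converge to the global maximizer.

Several questions remain. Our exponent $C$ is large and has not been optimized, and steps are counted in exact arithmetic. The proof uses the safeguard to obtain (2), and it does not cover EM with unrestricted means. It also requires a common known scale. Finally, Step 3 of Lemma 4.1 uses the factorization of $e_S$ through a polynomial of constant sign, which is special to one dimension. We make no claim for $d\ge2$.

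## A Proof of Main Theorems

**Proof of Theorem 4.1:** Here $\xi=0$, so (4) always holds. At the time $t_0$ of Lemma 4.2 we therefore have $\chi<\varepsilon$ or $\chi\le e^{C_1R^2}A_n$. Now $D(f\|g_{t_0})\le\chi^2$, and $D(f\|g_t)$ is nonincreasing by Lemma 3.4(c). $\square$

**Proof of Theorem 4.2:** By convexity, $D(f\|g)\le2R^2$ for all $g\in\mathcal M$. We may thus assume that $x_N:=R^{-2}\log N\ge C_0$, where $C_0$ is a large absolute constant chosen last. Otherwise $W=2R^2$ suffices.

Take $\varepsilon=1/N$, so that $16\log N\le L^2\le48\log N$. Put

$$
m_N=\Big\lceil\frac{200K\log N}{\log x_N}\Big\rceil,\qquad\bar m=\min\{2n+1,\ m_N\},\qquad\bar\varrho^{\,2}=\frac{\log N}{20C_*}.
$$

Then $m\le\bar m\le M\min\{n,\log N/\log\log N\}$. At radius $\bar\varrho$, the factor in Lemma 3.3(b) is $N^{1/20}$. For large $C_0$ we also have

$$
\varrho_{m_N}\le\bar\varrho,\qquad 4(R/\bar\varrho)^{m_N}\le N^{-2}.
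$$

A difference of two densities $g',g''\in\mathcal M$ has size $2$ at radius $R$. By Lemma 3.3(c),

$$
g'-g''=v+w,\qquad v\in E_{O_{m_N}},\qquad w\text{ of size }N^{-2}\text{ at radius }\bar\varrho . \tag{14}
$$

For every $g\in\mathcal M$, Lemma 3.3(b) gives $\|w\|_g\le1/N$. Hence, by Lemma 3.3(a),

$$
g'-g''\text{ has size }3\big(\|g'-g''\|_g+1/N\big)\text{ at radius }\bar\varrho . \tag{15}
$$

*A crude bound on the noise.* Let $F$ and $F_N$ be the distribution functions of $P$ and $P_N$, and put $\Xi^2=\int(F_N-F)^2e^{x^2/8}dx$. Integration by parts gives

$$
|\xi(h)|\le\Xi\,\Big(\int h'(x)^2e^{-x^2/8}dx\Big)^{1/2}. \tag{16}
$$

The variable $\Xi$ is the Hilbert norm of the centered average of the independent vectors $\mathbf 1_{\{x_i\le\cdot\}}-\mathbf 1_{\{0\le\cdot\}}$. The fourth moment of the norm of each vector is at most $\mathrm E\,x_1^2e^{x_1^2/4}\le M$. Hence $\mathrm E\,\Xi^4\le M/N^2$, and the event

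$$
\mathcal E=\{\Xi\le N^{-1/4}\}
$$

fails with probability at most $M/N$. On $\mathcal E$ the law $P_N$ is regular for large $C_0$. To see this, apply (16) to $e^{3R|x|}$ and to tent functions supported on $[1,2]$ and $[-2,-1]$.

*A sharp bound on the noise.* Let

$$
\sigma=\sup\big\{|\xi(v/f)|:\ v\in E_S,\ |S|\le\bar m,\ \|v\|_f\le1\big\}.
$$

Apply Lemma 3.3(a,c) to such a $v$, with $\varrho'=2\varrho_{\bar m}$ and $k=\lceil C\varrho_{\bar m}^2\rceil$. For large $C$, Lemma 3.3(b) and (16) give $v=v_k+w$, where

$$
v_k\in E_{O_k},\qquad\|w\|_f\le1,\qquad|\xi(w/f)|\le\Xi .
$$

Let $b_1,\dots,b_k$ be an orthonormal basis of $E_{O_k}$ for $\langle\cdot,\cdot\rangle_f$. Then $\sigma\le2\big(\sum_i\xi(b_i/f)^2\big)^{1/2}+\Xi$, and $\mathrm E\,\xi(b_i/f)^2\le1/N$. Thus

$$
\mathrm E\,\sigma^2\le M\bar m/N . \tag{17}
$$

On $\mathcal E$, Lemma 3.3(a,b) and (16) also give $\sigma\le2N^{-1/5}$. We work on $\mathcal E$ until the last paragraph.

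*Reaching a small error.* Let $g\in\mathcal G_n$ satisfy $\chi=\|f-g\|_g\ge1/N$. Let $v\in E_S$, with $|S|\le m$ and $\|v\|_g=1$. At radius $\bar\varrho$, the functions $v$ and $f-g$ have sizes $2$ and $6\chi$. Therefore

$$
\|v\|_f^2=1+\int\Big(\frac vg\Big)^2\,\frac{g-f}f\,g\le1+24\chi N^{1/20}.
$$

Since $v/g=v/f+(v/g)(f-g)/f$, it follows that

$$
|\xi(v/g)|\le\sigma\big(1+24\chi N^{1/20}\big)+12\chi N^{-1/5}\le\sigma+60\chi N^{-3/20}.
$$

For large $C_0$ the last term is at most $\beta/2$. So (4) holds whenever $\sigma\le\beta/2$. Lemma 4.2 now gives, for every start, a time $t_0\le(1+B(\theta_0))N^C$ at which $\chi\le M(A_n+\sigma+1/N)$. By Lemma 3.1,

$$
y_0:=\|f-g_{t_0}\|_f\le M(A_n+\sigma+1/N). \tag{18}
$$

*The error stays small.* Let $t\ge t_0$ and $y=\|f-g_t\|_f$. The empirical likelihood does not decrease, so

$$
D(f\|g_t)\le D(f\|g_{t_0})+\xi\big(\log(g_t/f)\big)-\xi\big(\log(g_{t_0}/f)\big). \tag{19}
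$$

Expand both logarithms by

$$
\log\frac gf=\frac{g-f}f-\int_0^1(1-s)\Big(\frac{g-f}{f+s(g-f)}\Big)^2ds .
$$

The denominators belong to $\mathcal M$. By (15), (16) and Lemma 3.3(b), the quadratic terms contribute at most $9N^{-1/5}[(y+1/N)^2+(y_0+1/N)^2]$ to (19).

The linear terms contribute

$$
\xi\big((g_t-g_{t_0})/f\big)\le\sigma(y+y_0+1/N)+1/N .
$$

If $\bar m=2n+1$, this holds because $g_t-g_{t_0}\in E_S$ for some $S$ with $|S|\le2n$. If $\bar m=m_N$, it follows from (14) and (16).

By Lemma 3.1, $y^2/M\le D(f\|g_t)\le My^2$ and $D(f\|g_{t_0})\le My_0^2$, with $M$ independent of $C_0$. For large $C_0$, the multiple of $N^{-1/5}y^2$ can therefore be absorbed into the left side of (19). Solving the resulting quadratic inequality gives $y^2\le M(y_0^2+\sigma^2+1/N)$. With (18),

$$
D(f\|g_t)\le M\big(A_n^2+\sigma^2+1/N\big).
$$

Let $W$ be this last bound on $\mathcal E$, and $2R^2$ off $\mathcal E$. The theorem follows from (17) and the bound $M/N$ on the probability that $\mathcal E$ fails. $\square$

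## B Proof of Proposition 5.1

Let $a=R-2$ be large, and put $b=e^{-a^2/10}$. Take

$$
f=\tfrac14\phi_{-a-1}+\tfrac14\phi_{-a+1}+\tfrac12\phi_a .
$$

Let $\theta_0$ have weights $(\frac12,\frac14,\frac14)$ and means $(-a,\ a-b/8,\ a+b/8)$.

Suppose that $\mu_2,\mu_3\ge0$. On $[-a-1,-a+1]$, the density $g$ is then within $o(1)$ of $\alpha_1\phi_{\mu_1}$. On this interval the left part of $f$ has a positive $L_1$ distance, independent of $a$, from the compact family $\{\alpha\phi_\mu:0\le\alpha\le1,\ \mu\in\mathbb R\}$. Hence $D(f\|g)\ge c$. It remains to show that $\mu_2$ and $\mu_3$ stay positive.

(a) Suppose that $\alpha_1\in[\frac14,\frac34]$ and that $|\mu_1+a|$, $|\mu_2-a|$ and $|\mu_3-a|$ are at most $b$. On the window $|x-a|\le0.6a$, the left parts of $f$ and $g$ are smaller than their right parts by a factor $e^{-0.8a^2+O(a)}$. The reverse holds on $|x+a|\le0.6a$. Outside its own window, each part of $f$ has mass and first absolute moment $O(e^{-a^2/6})$.

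It follows that, up to errors $O(e^{-a^2/6})$, we have $\alpha_1^+=\frac12$ and $T(\mu_1)=-a$, and the $\alpha^+$-weighted average of $T(\mu_2)$ and $T(\mu_3)$ is $a$.

On the right window $f/g=(1+O(ab))/(2-2\alpha_1)$, and everywhere $f/g\le e^{O(|x|+a)}$. Since $T'(\mu)$ is the variance of the density proportional to $\phi_\mu f/g$, we obtain $T'(\mu)=1+O(ab)$ for $|\mu-a|\le b$.

The initial gap $\mu_3-\mu_2$ is $b/4$. By induction, for $c/(ab)$ steps the gap stays below $b/2$, the safeguard is inactive, and the supposed inequalities persist. This proves (a).

(b) Let $16\le N\le e^{a^2/1000}$. With probability at least $1/2$, every observation lies within $a/10$ of $-a$ or of $a$, and both groups are nonempty. Work on this event, and suppose that

$$
|\mu_1+a|,\ |\mu_2-a|,\ |\mu_3-a|\le a/5,\qquad\min\{\alpha_1,1-\alpha_1\}\ge1/(2N). \tag{20}
$$

Then $\phi_{\mu_j}/g$ is at least $e^{-a^2/20}$ on the group near $\mu_j$, and at most $e^{-a^2}$ on the other group. So $T(\mu_j)$ is within $o(1)$ of the convex hull of its own group, and $\bar T(\mu_j)$ lies between $\mu_j$ and $T(\mu_j)$. Also, $\alpha_1^+$ differs from the fraction of observations in the left group by at most $e^{-a^2}$.

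Hence (20) is preserved by every step. It holds at $\theta_0$, which proves (b). $\square$
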